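# Worst-Case Tightness of the Extended Poltyrev Bound over Binary Memoryless Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Poltyrev bound is an upper bound on the decoding error probability of a binary linear code over a binary memoryless symmetric channel with finitely many outputs. We determine how far it can be improved in the worst case. For a code of dimension $k$, it exceeds the maximum-likelihood error probability by a factor of at most $2^{(3-2\sqrt2)k}\approx 2^{0.1716k}$, up to a polynomial in the block length for each fixed channel. No smaller constant holds for all channels, even for asymptotically good codes over binary symmetric channels. For each binary erasure channel we find the exact exponent, whose supremum is $0.0860\ldots$. For any other individual channel we obtain upper and lower bounds.

## I. Introduction

Many upper bounds on the error probability of a linear code apply the union bound only when the channel output lies in a suitably chosen region. Poltyrev's bound [2] is of this kind. Philosof, Doubchak, Berman and Erez [1] extended it, by the method of types, to binary memoryless symmetric (BMS) channels with finite output alphabets. They showed numerically that it improves on earlier bounds, and proposed it as a performance metric for coding in flash memories. It is then natural to ask by how much this metric can overstate the error probability. For a code of dimension $k$, the elementary answer is a factor of at most $2^{k+1}$.

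Lower bounds in terms of the distance spectrum have been derived from de Caen's inequality [3], [4] and by pruning pairwise error events [5]. They are evaluated for a given spectrum and channel, and show that the union bound is exponentially tight in certain ranges of rates [6]. The exponent of the average random code is also known exactly [7].

Another line of work concerns noise thresholds. Hązła, Samorodnitsky and Sberlo [8] showed that, under a mild distance condition, the union bound certifies the cutoff rate for linear codes that achieve erasure capacity. This was refined in [9] by means of Poltyrev's bound. Hassani, Kudekar, Mondelli and Urbanke [10] proved sharp comparisons between a BMS channel and erasure channels, for the error probability and the Arimoto entropies of any linear code. We know of no earlier determination of the worst-case ratio between the Poltyrev bound, or the union bound, and the error probability.

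The present work finds the exponent of this ratio over the class of BMS channels. Suppose that the extended Poltyrev bound equals $2^{-uk}$. We show that the error probability is at least $2^{-\psi(u)k}$, up to a polynomial factor, where

$$\psi(u)=\begin{cases}(\sqrt{2+2u}-1)^2,&0\le u\le1,\\ u,&u\ge1.\end{cases}\tag{1}$$

The gap $\psi(u)-u$ is largest at $u=0$, where it equals $3-2\sqrt2$. This limits every improvement of the bound, whatever information about the code it uses. We then construct codes that approach every point of the curve (1) on sufficiently noisy binary symmetric channels (BSCs).

The proof follows Herbst's argument from the theory of concentration of measure [11]. It is applied to Gallager's function of the code, with the most likely codeword deleted.

### A. Notation and Preliminaries

Logarithms are natural unless marked otherwise. Let $W$ be a BMS channel with a finite output alphabet and Bhattacharyya parameter $0<Z<1$. We write $W(\mathbf y|\mathbf x)$ for its memoryless extension, and $\varepsilon_{\min}$ for its least positive transition probability.

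Such a channel is a mixture of BSCs. Its output may be written as $Y=(A,B)$, where the state $A$ has law $q$ and $B$ is the output of a BSC with crossover probability $p_A\in[0,1/2]$. An erasure corresponds to a state with $p_a=1/2$. This representation changes neither the error probability nor the union bound.

Gallager's function for uniform inputs [12] is

$$E_0(\rho)=-\ln\sum_y\Big(\tfrac12W(y|0)^s+\tfrac12W(y|1)^s\Big)^{1+\rho},\qquad s=\frac1{1+\rho}.$$

Throughout, $s$ is tied to $\rho\in[0,1]$ in this way. The cutoff rate is $R_0=E_0(1)=\ln\frac2{1+Z}$, and we put

$$\varphi_W(\rho)=E_0(\rho)/E_0(1).$$

The code $\mathcal C$ is binary and linear, of length $n$ and dimension $k\ge1$. Its maximum-likelihood error probability with equiprobable codewords is $P_e$. Counting all ties as errors would change $P_e$ by a factor of at most two. The vector $\mathbf y$ without its $i$-th entry is denoted by $\mathbf y_{\sim i}$.

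## II. Revisiting the Extended Poltyrev Bound

Let the all-zero word be sent, and let $J$ be the number of nonzero codewords $\mathbf c$ with $W(\mathbf Y|\mathbf c)\ge W(\mathbf Y|\mathbf 0)$. The union bound is $P_{\rm U}=\mathbb E J$.

For each output type $\boldsymbol\ell$, the bound of [1, Thm. 1] takes the smaller of two counts. One is the number of pairs consisting of an output of that type and such a codeword. The other is the size of the type class. The bound can therefore be written as

$$P_{\rm B}=\sum_{\boldsymbol\ell}\Pr(\boldsymbol\ell)\min\{1,\mathbb E[J\mid\boldsymbol\ell]\},\tag{2}$$

and it satisfies $P_e\le P_{\rm B}\le\min\{1,P_{\rm U}\}$.

We interpolate between $P_e$ and $P_{\rm U}$ as follows. For $\mathbf y=(\mathbf a,\mathbf b)$, let $\hat{\mathbf x}(\mathbf y)$ be the most likely codeword, with ties broken by the lexicographic order of the noise vector $\mathbf b\oplus\mathbf x$. Define

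$$T(\mathbf y)=\sum_{\mathbf x\in\mathcal C\setminus\{\hat{\mathbf x}(\mathbf y)\}}W(\mathbf y|\mathbf x)^s,\qquad G(\rho)=2^{-k}\sum_{\mathbf y}T(\mathbf y)^{1+\rho}.$$

Without the deletion, $G$ would be the moment that defines Arimoto's conditional entropy, as studied in [10]. With it, $G$ is continuous and nondecreasing, and

$$G(0)=P_e,\qquad \tfrac12P_{\rm U}\le G(1)\le2^kP_e.\tag{3}$$

The last inequality is Cauchy–Schwarz. For the middle one, sort the likelihoods at $\mathbf y$ as $w_1\ge w_2\ge\cdots$. Each unordered pair of codewords contributes at most twice its smaller likelihood to $2^kP_{\rm U}$. As in Arıkan's guessing inequality [13],

$$\sum_{j\ge2}(j-1)w_j\le\Big(\sum_{j\ge2}\sqrt{w_j}\Big)^2,$$

and summing over $\mathbf y$ gives the claim.

Since $Z>0$, some output symbol is possible under both inputs. Repeating it $n$ times shows that

$$P_e\ge2^{-k}\varepsilon_{\min}^n.\tag{4}$$

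## III. A Converse for General Binary-Input Symmetric-Output Channels

**Theorem 1.** *Let $\mathcal C$ be a binary linear $[n,k]$ code used over $W$. Let $0<\beta\le\min\{1,P_{\rm U}\}$, and put $\lambda=\ln(2^{2k+1}n^2/\beta)$. Then*

$$P_e\ \ge\ \frac1{350\,n^2\lambda^2}\ \min_{0\le\rho\le1}2^{\rho k}\big(2^{-k}\beta\big)^{\varphi(\rho)}\tag{5}$$

*holds with $\varphi(\rho)=2\rho/(1+\rho)$. If $W$ is a binary erasure channel (BEC), it also holds with $\varphi=\varphi_W$.*

Take $\beta=P_{\rm B}=2^{-uk}$ and $\varphi(\rho)=2\rho/(1+\rho)$. The minimum in (5) is attained at $1+\rho=\min\{\sqrt{2+2u},2\}$ and equals $2^{-\psi(u)k}$. In particular,

$$P_{\rm B}\le350\,n^2\lambda^2\;2^{(3-2\sqrt2)k}\,P_e.\tag{6}$$

By (4), $\lambda=O(n)$ for a fixed channel.

The proof rests on the following inequality for one channel use, which is proved in Sec. III-B.

**Lemma 1.** *Let $0<\rho\le1$, let $(m_0,m_1)$ be a probability vector, and let $(X,A,B)$ have the law*

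$$\mu(x,y)\ \propto\ m_xW(y|x)^s\Big(\sum_{x'}m_{x'}W(y|x')^s\Big)^\rho,\qquad y=(a,b).$$

*Put $\mathcal D=D(\mu_A\|q)+D(\mu_{B|X,A}\|W_{B|X,A}\mid\mu_{X,A})$. Then*

$$\mathcal D\le\rho^2I(X;B|A).$$

*If $W$ is a BEC and $m_1\in\{0,\frac12,1\}$, then $\mathcal D=\big(E_0(\rho)/E_0'(\rho)-\rho\big)I(X;B|A)$.*

### A. Proof of Theorem 1

Put $\Gamma=64n^2\lambda^2$ and $\kappa=\varphi(\rho)/\varphi'(\rho)-\rho$. In the general case $\kappa=\rho^2$. In the erasure case $\kappa=E_0/E_0'-\rho$, which lies in $[0,\rho^2]$ by Lemma 1 with $m_1=\frac12$. Define

$$F(\rho)=\rho k\ln2-\ln G(\rho).$$

Steps 1–3 show that

$$F(\rho)-(\rho+\kappa)F'(\rho)\le1\qquad\text{whenever }G(\rho)\ge\Gamma P_e.\tag{7}$$

*Step 1: a tilted law.* Let $Q(\mathbf x,\mathbf y)=2^{-k}W(\mathbf y|\mathbf x)$ for $\mathbf x\in\mathcal C$, and let

$$\nu(\mathbf x,\mathbf y)=\frac{2^{-k}}G\,\mathbb 1\{\mathbf x\ne\hat{\mathbf x}(\mathbf y)\}\,W(\mathbf y|\mathbf x)^s\,T(\mathbf y)^\rho.$$

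On the support of $\nu$ we have $\nu(\mathbf x|\mathbf y)=W(\mathbf y|\mathbf x)^s/T(\mathbf y)$, and hence

$$\frac{\nu(\mathbf x,\mathbf y)}{Q(\mathbf x,\mathbf y)}=\frac{\nu(\mathbf x|\mathbf y)^{-\rho}}G.\tag{8}$$

Differentiation gives $(\ln G)'=H_\nu(\mathbf X|\mathbf Y)$.

The code is linear and ties are broken by the noise vector. Therefore $\nu$ is invariant under $(\mathbf x,\mathbf a,\mathbf b)\mapsto(\mathbf x\oplus\mathbf c,\mathbf a,\mathbf b\oplus\mathbf c)$ for every $\mathbf c\in\mathcal C$. Thus, under $\nu$, the word $\mathbf X$ is uniform on $\mathcal C$ and *independent of the states* $\mathbf A$. Together with (8), this gives

$$F'=I_\nu(\mathbf X;\mathbf B|\mathbf A),\qquad F-\rho F'=D(\nu\|Q).$$

Using the independence once more, the left side of (7) equals

$$-H(\mathbf A)-(1-\kappa)H(\mathbf B|\mathbf X,\mathbf A)-\kappa H(\mathbf B|\mathbf A)-\sum_i\mathbb E\ln W(Y_i|X_i),\tag{9}$$

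with all terms evaluated under $\nu$.

*Step 2: reduction to single coordinates.* For any law $\sigma\ll Q$, define

$$\begin{aligned}L_i(\sigma)={}&-H(A_i|\mathbf Y_{\sim i})-(1-\kappa)H(B_i|\mathbf X,A_i,\mathbf Y_{\sim i})\\&-\kappa H(B_i|A_i,\mathbf Y_{\sim i})-\mathbb E\ln W(Y_i|X_i),\end{aligned}$$

with all terms evaluated under $\sigma$. Since $0\le\kappa\le1$, the following three statements hold.

- The quantity (9) is at most $\sum_iL_i(\nu)$. This follows from the chain rule and the fact that conditioning reduces entropy.
- $L_i$ is convex, because conditional entropy is concave in the joint law.
- $L_i(\sigma)\le D(\sigma\|Q)$. Indeed, conditioning the first and third entropies on $\mathbf X$ can only increase $L_i$. It produces $D(\sigma_{Y_i|\mathbf X,\mathbf Y_{\sim i}}\|W\mid\sigma)$, which is one term of the chain rule for $D(\sigma\|Q)$.

*Step 3: bounding one coordinate.* Fix $i$ and $\mathbf y_{\sim i}$. From each nonempty half $\{\mathbf x\in\mathcal C:x_i=\xi\}$, $\xi\in\{0,1\}$, delete the word that is most likely given $\mathbf y_{\sim i}$, with ties broken as before. Call the remaining set $\mathcal C_i$. It does not depend on $y_i$. Put

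$$T_i(\mathbf y)=\sum_{\mathbf x\in\mathcal C_i}W(\mathbf y|\mathbf x)^s,\qquad\tilde\nu_i(\mathbf x,\mathbf y)=\frac{2^{-k}}G\,\mathbb 1\{\mathbf x\in\mathcal C_i\}\,W(\mathbf y|\mathbf x)^s\,T_i(\mathbf y)^\rho.$$

For every output of positive probability, $\hat{\mathbf x}(\mathbf y)$ is one of the deleted words. Hence $T-w_2^s\le T_i\le T$ and $\tilde\nu_i\le\nu$.

Write the total mass of $\tilde\nu_i$ as $1-\eta$. We have $T^{1+\rho}-T_i^{1+\rho}\le2T^\rho w_2^s$ and $2^{-k}\sum_{\mathbf y}w_2\le P_e$. Hölder's inequality therefore gives

$$\eta\le\frac2G\,G^{1-s}P_e^s\le2\Big(\frac{P_e}G\Big)^{1/2}\le\frac1{4n\lambda}.\tag{10}$$

Decompose $\nu=(1-\eta)\nu_i+\eta\nu^*$, where $\nu_i=\tilde\nu_i/(1-\eta)$. If $\eta=0$, the second part is absent.

Under $\nu_i$ and given $\mathbf y_{\sim i}$, the pair $(X_i,Y_i)$ has the law $\mu$ of Lemma 1, with

$$m_\xi\ \propto\sum_{\mathbf x\in\mathcal C_i,\ x_i=\xi}W(\mathbf y_{\sim i}|\mathbf x_{\sim i})^s.$$

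Moreover, $Y_i$ depends on $\mathbf X$ only through $X_i$. Consequently $L_i(\nu_i)$ is an average of the quantities $\mathcal D-\kappa I(X;B|A)$.

On a BEC, the codewords compatible with $\mathbf y_{\sim i}$ are equally likely and form an affine space. On this space $x_i$ is either constant or balanced. After the deletions we therefore still have $m_1\in\{0,\frac12,1\}$. In both cases of the theorem, Lemma 1 gives $L_i(\nu_i)\le0$.

For the other part, use $\nu^*\le\nu/\eta$, identity (8), Jensen's inequality and $\mathbb E_\nu[1/\nu(\mathbf X|\mathbf Y)]\le2^k$. These yield

$$D(\nu^*\|Q)\le\ln\frac1\eta+\ln\frac{2^k}\eta-\ln G\le\lambda+2\ln\frac1{n\eta},$$

where the last step uses $G\ge P_e\ge2^{-k-1}\beta$, from (3). By convexity and (10),

$$L_i(\nu)\le\eta\lambda+2\eta\ln\frac1{n\eta}\le\frac1n\Big(\frac14+\frac2e\Big)<\frac1n.$$

Summing over $i$ proves (7).

*Step 4: integration.* Let $\rho_0$ be the largest $\rho\in[0,1]$ with $G(\rho)\le\Gamma P_e$. It is positive, since $G(0)=P_e$. As $\rho+\kappa=\varphi/\varphi'$, inequality (7) says that $(F-1)/\varphi$ is nondecreasing on $[\rho_0,1]$. Since $\varphi(1)=1$, we obtain $F(\rho_0)\le1+\varphi(\rho_0)F(1)$. Therefore

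$$\Gamma P_e\ge G(\rho_0)\ge e^{-1}\,2^{\rho_0k}\big(2^{-k}G(1)\big)^{\varphi(\rho_0)}.$$

Finally, $G(1)\ge\beta/2$ and $128e<350$, which gives (5). ∎

### B. Proof of Lemma 1

For a state $a$, let $g(b|x)=W(b|x,a)^s$, $t_b=\sum_xm_xg(b|x)$ and $f_a=\sum_bt_b^{1+\rho}$. Then $\mu_A(a)=q_af_a/\bar f$, where $\bar f=\sum_aq_af_a$.

On a BEC with $m_1=\frac12$, we have $f_a=1$ for the erased state and $f_a=2^{-\rho}$ for the other. Direct evaluation gives $I(X;B|A)=E_0'$ and $\mathcal D=E_0-\rho E_0'$. If $m_1\in\{0,1\}$, both quantities vanish on every channel. It remains to prove the inequality for $0<m_1<1$.

*Reduction to a BSC.* Since $-\ln\bar f\le1/\bar f-1$,

$$D(\mu_A\|q)\le\sum_a\mu_A(a)\Big(\ln f_a+\frac1{f_a}-1\Big).$$

Fix a state, condition on it, and drop it from the notation. It suffices to show that

$$\ln f+\frac1f-1+D\le\rho^2I,$$

where $D=D(\mu_{B|X}\|W_{B|X}\mid\mu_X)$ and $I=I(X;B)$. By symmetry and continuity, assume $m_1\le\frac12$ and $0<p<\frac12$.

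Put $\Delta=D(\mu_X\|m)$ and $K=\mathbb E_\mu\ln\big(g(B|X)/t_B\big)$. Then $I=K-\Delta$ and $D=-\Delta-\rho K-\ln f$. The claim becomes

$$1-f\le\rho(1+\rho)\,fK+(1-\rho^2)\,f\Delta.\tag{11}$$

With $r_x=\sum_bg(b|x)t_b^\rho$, its three terms are

$$\begin{aligned}1-f&=\sum_b\Big[\sum_xm_xg(b|x)^{1+\rho}-t_b^{1+\rho}\Big],\\ fK&=\sum_bt_b^\rho\Big[\sum_xm_xg(b|x)\ln g(b|x)-t_b\ln t_b\Big],\\ f\Delta&=\sum_xm_xr_x\ln r_x-f\ln f,\qquad f=\sum_xm_xr_x.\end{aligned}$$

The right sides are homogeneous of degree $1+\rho$ in $g$. We may thus rescale $g$ so that $g(1|0)=g(0|1)=v$ and $g(0|0)=g(1|1)=1-v$. Write

$$t=t_1\in(v,\tfrac12],\quad\bar t=1-t,\quad\alpha_0=\bar t^{\,\rho},\quad\alpha_1=t^\rho,\quad r(z)=\alpha_0(1-z)+\alpha_1z.$$

*An integral form.* By Taylor's formula, a smooth function $h$ satisfies

$$m_0h(v)+m_1h(1-v)-h(t)=\int_v^{1-v}\omega(z)h''(z)\,dz,$$

where $\omega(z)=m_0(z-v)$ for $z\le t$ and $\omega(z)=m_1(1-v-z)$ for $z\ge t$. The three terms above are of this form, with $h(z)$ equal respectively to

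$$z^{1+\rho}+(1-z)^{1+\rho},\qquad\alpha_1z\ln z+\alpha_0(1-z)\ln(1-z),\qquad r(z)\ln r(z).$$

Hence (11) is equivalent to $\int\omega\,(\Phi_1+\Phi_2)\ge0$, where

$$\Phi_1(z)=\rho\Big[\frac{\alpha_1-z^\rho}z+\frac{\alpha_0-(1-z)^\rho}{1-z}\Big],\qquad\Phi_2(z)=\frac{(1-\rho)(\alpha_0-\alpha_1)^2}{r(z)}\ge0.$$

*Outside $[t,\bar t\,]$.* Concavity of $z^\rho$ gives

$$\Phi_1(z)\ge\rho^2(t-z)\Big[\frac{t^{\rho-1}}z-\frac{\bar t^{\,\rho-1}}{1-z}\Big].$$

The bracket has the sign of $(\bar t/t)^{1-\rho}-z/(1-z)$. It is nonnegative for $z\le t$ and nonpositive for $z\ge\bar t$. So $\Phi_1\ge0$ in both ranges.

*Inside $[t,\bar t\,]$.* Here $\omega(z)=m_1(t-v)+m_1(\bar t-z)$, and we treat the two summands separately. Put $\ell=\ln(\bar t/t)$, so that $\rho\ell=\ln(\alpha_0/\alpha_1)$. For the constant summand,

$$\int_t^{\bar t}\Phi_1=(\alpha_0+\alpha_1)\ln\frac{\alpha_0}{\alpha_1}-2(\alpha_0-\alpha_1)\ge0,$$

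because the logarithmic mean is at most the arithmetic mean. For the other summand, integration gives

$$\begin{aligned}\int_t^{\bar t}(\bar t-z)\Phi_1\,dz&=\rho\ell(\bar t\alpha_1-t\alpha_0)-(1-\rho)\big(r(t)-r(\bar t)\big),\\ \int_t^{\bar t}(\bar t-z)\Phi_2\,dz&=(1-\rho)\Big[r(t)-r(\bar t)-r(\bar t)\ln\frac{r(t)}{r(\bar t)}\Big].\end{aligned}$$

Let $x_\pm=(1\pm\rho)\ell/2$. The numbers $r(t)$, $r(\bar t)$ and $\bar t\alpha_1-t\alpha_0$ are the same positive multiple of $\cosh x_+$, $\cosh x_-$ and $\sinh x_-$, respectively. The two integrals therefore sum to

$$r(\bar t)\Big[\rho\ell\tanh x_--(1-\rho)\int_{x_-}^{x_+}\tanh x\,dx\Big].$$

This vanishes if $x_-=0$. Otherwise $\tanh x\le x\tanh(x_-)/x_-$ for $x\ge x_-$, and $\int_{x_-}^{x_+}x\,dx=\rho\ell^2/2$, so the bracket is nonnegative. This proves (11). ∎

**Remark 1.** The constants in (5) do not depend on the output alphabet, and $\beta$ enters the proof only through $G(1)\ge\beta/2$. The general case of Theorem 1 therefore extends to BMS channels with continuous outputs, such as the binary-input Gaussian channel. To see this, quantize the log-likelihood ratio symmetrically and ever more finely. The error probability converges to $P_e$. Quantization can only increase the overlap $\int\min\{W(\mathbf y|\mathbf x),W(\mathbf y|\mathbf x')\}\,d\mathbf y$ of each pair, so $G(1)\ge\beta/2$ holds at every stage.

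**Remark 2.** Linearity cannot be dropped. On BEC($\delta$), put $w=\lfloor k/(2\log_2(1/\delta))\rfloor$. For any fixed $\zeta>0$, a greedy choice gives $2^k$ words of weight $w$ and length $O(w)$ whose supports overlap pairwise in at most $\zeta w$ positions. Their union bound is at least $(2^k-1)\delta^{2w}\ge\frac12$. However, an error requires the erasure of at least $(1-\zeta)w$ of the ones in the transmitted word. Thus $P_e\le2^{-(1/2-\zeta')k}$ for large $k$, where $\zeta'\to0$ as $\zeta\to0$.

## IV. Codes for Which the Bound Is Loose

The construction takes a random code and appends a long repetition code. The appended part has little effect on the error probability. It does, however, make the type of the whole output nearly independent of the coordinates that cause errors.

Let $\theta=Z/(1+Z)$, and let $h_b$ be the binary entropy in nats. Define

$$R_x=\ln2-h_b(\theta)=R_0-\theta\ln(1/Z),\qquad\psi_W(u)=\max_{0\le\rho\le1}\big[(1+u)\varphi_W(\rho)-\rho\big].$$

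**Theorem 2.** *Let $u\ge0$ satisfy $R_0/(1+u)>R_x$, as $u=0$ always does, and let $\zeta>0$. For all large $k$ there are binary linear codes of dimension $k$, with rate and relative distance bounded away from zero, such that*

$$P_{\rm B}\ge2^{-(u+\zeta)k},\qquad P_e\le2^{-(\psi_W(u)-\zeta)k}.$$

*Proof.* Put $R=R_0/(1+u)$, $n_0=\lceil(k\ln2)/R\rceil$ and $w=\lfloor\theta n_0\rfloor$. Let $\mathcal C_0$ be generated by a uniformly random $(k-1)\times n_0$ binary matrix.

By the random-coding bound for linear codes [12, Ch. 6] and Markov's inequality, with probability at least $\frac12$,

$$P_e(\mathcal C_0)\le2\min_\rho2^{\rho k}e^{-n_0E_0(\rho)}\le2\cdot2^{-\psi_W(u)k}.$$

Since $R<\ln2$, with probability tending to one the matrix has full rank and the minimum distance is linear in $n_0$.

The codewords of distinct nonzero messages are pairwise independent. The expected number of weight $w$ is $e^{n_0(R-R_x)+o(k)}$, which tends to infinity. By Chebyshev's inequality, the actual number is at least half of this, with probability tending to one.

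Fix a code with all these properties. The pairwise error probability at weight $w$ is at least $Z^we^{-o(w)}$ (see, e.g., [10, Lemma 3]). Hence

$$P_{\rm U}(\mathcal C_0)\ge e^{-n_0(R_0-R)-o(k)}=2^{-uk-o(k)}.\tag{12}$$

Let $\mathcal C$ be the direct sum of $\mathcal C_0$ and the repetition code of length $(\Lambda-1)n_0$, where $\Lambda>2/\varepsilon_{\min}$ is a large integer constant. Then $n=\Lambda n_0$, the dimension is $k$, and the minimum distance is linear in $n$. Moreover,

$$P_e(\mathcal C)\le P_e(\mathcal C_0)+Z^{(\Lambda-1)n_0},$$

which gives the stated bound on $P_e$ when $\Lambda$ and $k$ are large.

To bound $P_{\rm B}$, let $\ell_j$ count the occurrences of output symbol $j$ in the original alphabet. Since $\mathbb E\sum_j(\ell_j-nW(j|0))^2\le n$, the types with $|\ell_j-nW(j|0)|\le2\sqrt n$ for all $j$ have total probability at least $\frac34$.

Given such a type, the first $n_0$ outputs are drawn without replacement. For large $k$, every sequence $\mathbf y$ of length $n_0$ with $W(\mathbf y|\mathbf 0)>0$ thus has conditional probability at least

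$$\prod_{i=1}^{n_0}\frac{\ell_{y_i}-n_0}n\ \ge\ \Big(1-\frac2{\Lambda\varepsilon_{\min}}\Big)^{n_0}W(\mathbf y|\mathbf 0).$$

Choose $\Lambda$ so large that the first factor on the right is at least $2^{-\zeta k/2}$. Counting only competitors from $\mathcal C_0$, we obtain $\mathbb E[J\mid\boldsymbol\ell]\ge2^{-\zeta k/2}P_{\rm U}(\mathcal C_0)$. Substituting this and (12) into (2) completes the proof. ∎

## V. Channel Classes with an Explicit Worst-Case Exponent

Define the *looseness exponent* of a channel by

$$\gamma(W)=\sup\ \limsup_{k\to\infty}\frac1k\log_2\frac{P_{\rm B}}{P_e},$$

where the supremum is over sequences of linear codes with $\ln n=o(k)$. Inequality (6) and Theorem 2 with $u=0$ give

$$\psi_W(0)\le\gamma(W)\le3-2\sqrt2.\tag{13}$$

The lower bound equals $E_r(R_0)/R_0$, where $E_r$ is the random-coding exponent.

### A. The BSC and the Hybrid BSC-BEC

The hybrid channel of [1] erases with probability $\delta$ and flips with probability $\varepsilon$. The BSC is the case $\delta=0$.

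**Corollary 1.** *For every fixed $\delta\in[0,1)$, the supremum of $\gamma(W)$ over the hybrid channels with erasure probability $\delta$ is $3-2\sqrt2$. Moreover, for every $u\ge0$ and $\zeta>0$, some such channel admits asymptotically good linear codes with $P_{\rm B}\ge2^{-(u+\zeta)k}$ and $P_e\le2^{-(\psi(u)-\zeta)k}$.*

*Proof.* Put $\varepsilon=(1-\delta)(1-\tau)/2$ and let $\tau\to0$. Uniformly in $\rho$,

$$e^{-E_0(\rho)}=\delta+(1-\delta)\Big[\frac{(1+\tau)^s+(1-\tau)^s}2\Big]^{1+\rho}=1-\frac{(1-\delta)\rho\tau^2}{2(1+\rho)}+O(\tau^4).$$

This is the familiar very noisy limit [12, Ch. 5]. It gives $\varphi_W(\rho)\to2\rho/(1+\rho)$ uniformly, and hence $\psi_W(u)\to\psi(u)$.

Also $R_x=O((1-Z)^2)$, whereas $R_0\sim(1-Z)/2$. The condition of Theorem 2 therefore holds for small $\tau$, and that theorem and (13) give both claims. ∎

### B. The BEC

**Corollary 2.** *For $0<\delta<1$, put $r=1-\log_2(1+\delta)$, and let $d(\cdot\|\cdot)$ be the binary divergence in nats. Then*

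$$\gamma(\mathrm{BEC}(\delta))=\frac{d(r\,\|\,1-\delta)}{r\ln2},\qquad\sup_\delta\gamma(\mathrm{BEC}(\delta))=1-\frac{1+\ln\ln2}{\ln2}=0.0860\ldots$$

*Proof.* Apply the erasure case of Theorem 1 with $\beta=P_{\rm B}$. Since $\beta^{\varphi(\rho)}\ge\beta$, we get $\gamma(W)\le\psi_W(0)$, and equality follows from (13).

The concave function $\varphi_W(\rho)-\rho$ vanishes at both endpoints. It is thus maximal where $E_0'(\rho)=R_0=r\ln2$. At that point $E_0-\rho E_0'=d(r\|1-\delta)$, which gives the first formula.

Next, write

$$\varphi_W(\rho)=\frac{\ln(1-xz)}{\ln(1-x)},\qquad x=\frac{1-\delta}2,\quad z=2(1-2^{-\rho})\in[0,1].$$

By convexity $\varphi_W(\rho)\le z$, with equality in the limit $\delta\to1$. The maximum of $2(1-2^{-\rho})-\rho$ is attained at $2^\rho=2\ln2$ and has the stated value. ∎

This value is the Erdős–Tenenbaum–Ford constant, known from the multiplication table problem [14].

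## VI. Numerical Results

The table evaluates Corollary 2 and the lower bound in (13). The upper bound for every BSC is $0.1715\ldots$.

| Channel | Parameter | Looseness exponent $\gamma(W)$ |
|---|---|---|
| BEC | $\delta=0.1$ | $\approx0.012$ |
| BEC | $\delta=0.5$ | $\approx0.050$ |
| BEC | $\delta=0.9$ | $\approx0.080$ |
| BSC | $\varepsilon=0.01$ | $\ge0.063$ |
| BSC | $\varepsilon=0.1$ | $\ge0.129$ |
| BSC | $\varepsilon=0.3$ | $\ge0.163$ |

These figures describe worst-case growth rates. The polynomial factor in (5) is too large to be of numerical use at the length $n=127$ considered in [1].

## VII. Discussion

Up to polynomial factors, no bound can improve on the extended Poltyrev bound by more than $2^{(3-2\sqrt2)k}$, and this exponent is the best possible over the class of BMS channels. The same exponent holds for the union bound truncated at one. In the worst case, conditioning on the output type therefore gains nothing, although it gains a great deal for particular codes.

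For an individual channel other than a BEC, we have not closed the gap in (13). The proof controls the weights $(m_0,m_1)$ only on erasure channels, and elsewhere must allow arbitrary values. It remains open whether $\gamma(W)=E_r(R_0)/R_0$ for every BMS channel.
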